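# Capacity of Q-Learning in Sparse Gaussian Competitive Networks: How Many Agents Can Be Added?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field calculations predict that the stability of Q-Learning in random competitive network games depends on the number of neighbours of each agent, and not on the number $N$ of agents. These calculations let the number $n$ of actions grow with $N$ fixed. We let both grow. We study the continuous-time Q-Learning dynamics with exploration rate $T$, on networks of bounded degree without isolated agents, for Gaussian payoffs with a fixed correlation $\Gamma\in(-1,0)$. All results hold with probability tending to one as $n\to\infty$.

For agents who start from uniform strategies, and $T\ge \ln n/\sqrt n$, we show that the largest network in which learning converges has $\exp\Theta(\sqrt n+nT^2\ln^2n)$ agents. Beyond this size, for every $T>0$, some agent oscillates forever with amplitude of order one. The exploration needed therefore jumps by a factor of at least $n^{1/4-o(1)}$ when $\ln N$ passes through the scale $\sqrt n$. For convergence from all interior initial strategies, and $\ln N\gg\ln^2 n$, we find the critical exploration rate with its exact constant. It depends on the cliques of the network and not on its degree.

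## 1 Introduction

Learning in games tends to become unstable as players are added. When every player interacts with every other, the exploration needed to reach an equilibrium of a random game grows with the number of players (Sanders, Farmer and Galla 2018). Hussain and Belardinelli (2024) argued that sparse interaction removes this obstacle. They derived a mean-field stability boundary for Q-Learning in random competitive network games. It lies at exploration rates of order $n^{-1/2}$, and it involves the degree of the network but not its size. They concluded that a network such as the ring can be enlarged without limit at no cost to convergence.

This conclusion is the one that matters for large multi-agent systems, and the calculation cannot decide it. A mean-field limit describes a typical action of a typical agent. Convergence concerns all agents, and a large network contains agents with very atypical payoffs. One has to know whether competition keeps these agents under control, and up to what network size.

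**Model and Contributions.** We answer this question in the same random model, on any network of bounded degree, regular or not. The payoff correlation is fixed in $(-1,0)$, and all statements hold with high probability as $n\to\infty$.

Theorem 1 concerns agents who start from uniform strategies. For $T\ge\ln n/\sqrt n$ it determines, up to constants in the exponent, how many agents the network can hold before learning fails. We call this number the *capacity*. In particular, an exploration rate within a logarithmic factor of the mean-field boundary suffices for $e^{c\sqrt n}$ agents. With $e^{C\sqrt n}$ agents, learning fails at every exploration rate up to $n^{-1/4}/\ln n$, far inside the predicted stable region. So independence of $N$ holds over a very wide range and then ends abruptly.

Theorem 2 concerns convergence from every interior initial condition. When $\ln N\gg\ln^2n$, it gives a sharp threshold of order $\sqrt{\ln N}/\ln n$. To leading order, the threshold is the same for all triangle-free networks of bounded degree.

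**Related Work.** The statistical study of these dynamics began with Galla and Farmer (2013). It was extended to many players by Sanders, Farmer and Galla (2018), to networks by Hussain and Belardinelli (2024), and to other ensembles by Chan et al. (2025) and Chan and Galla (2026). These works rely on non-rigorous mean-field methods.

Rigorous guarantees come mainly from contraction or monotonicity. Q-Learning converges in zero-sum network games for every $T>0$ (Leonardos, Piliouras and Spendlove 2021). Hussain et al. (2024) and Leonte et al. (2025) give sufficient conditions in general network games, and Wang (2026) gives a spectral condition with the optimal worst-case constant. Such conditions cover all initial strategies. For Gaussian payoffs they require $T$ of order at least $\sqrt{\ln (nN)}$, which is more than $\sqrt n$ times the mean-field boundary.

That rare regions can govern a large disordered system is an old idea (Griffiths 1969). Mambuca, Cammarota and Neri (2022) study the related question of when the linear stability of a sparse random system depends on its size. Our proofs borrow several ideas:

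- leave-one-out comparison of trajectories, as in Ma et al. (2020);
- adding a cross term to an energy, as in hypocoercivity (Villani 2009);
- a variant of the cycling game of Shapley (1964);
- for Theorem 2, the Lyapunov function of Leonardos et al. (2021), and the use of the Motzkin–Straus theorem on Gaussian networks by Ganguly and Nam (2022).

## 2 Preliminaries

### 2.1 Game Model

The agents $k=1,\dots,N$ are the vertices of a simple graph, and $l\sim k$ means that $l$ is a neighbour of $k$. Each agent has $n$ actions and plays a probability vector $x_k\in\mathbb R^n$. Each edge carries two $n\times n$ payoff matrices $A^{kl},A^{lk}$. Collecting them in a block matrix $A$, the rewards of agent $k$ are
$$(Ax)_k=\sum_{l\sim k}A^{kl}x_l .$$

**Definition 1** (McKelvey and Palfrey 1995). A joint strategy $x$ is a *Quantal Response Equilibrium* (QRE) at exploration rate $T>0$ if $x_{ki}\propto\exp((Ax)_{ki}/T)$ for every agent $k$.

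**Payoff Correlations.** The pairs $(A^{kl}_{ij},A^{lk}_{ji})$ are independent over edges and action pairs. Each is Gaussian, with mean zero, unit variances and correlation $\Gamma$. The value $\Gamma=-1$ gives zero-sum games and $\Gamma=0$ gives independent payoffs.

### 2.2 Learning Model

The *Q-Learning dynamics* (Sato and Crutchfield 2003; Tuyls, 't Hoen and Vanschoenwinkel 2006) are
$$\frac{\dot x_{ki}}{x_{ki}}=(Ax)_{ki}-x_k\cdot(Ax)_k+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}} .\tag{QLD}$$
We measure time in units of $1/T$. Then $x_{ki}\propto e^{y_{ki}}$, where the scaled Q-values obey
$$\dot y=-y+Ax/T .\tag{1}$$
Fixed points of (1) correspond to QRE. The *uniform start* is $y(0)=0$.

**Assumption 1.** Every agent has between $1$ and $d$ neighbours. Both $d$ and $\Gamma\in(-1,0)$ are fixed.

The network and $T$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

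## 3 Analysis of Learning in Large Networks

We first explain informally where the scale $\sqrt n$ comes from, and then state the results. The proofs are in the Appendix.

### 3.1 Effective Dynamics of Exceptional Actions

Let $\beta=1/(T\sqrt n)$. Consider an action whose average payoff lies $z$ standard deviations above the mean. Without feedback, its probability would be about $e^{\beta z}/n$. In a competitive game, the neighbours shift towards actions that do well against it, and this lowers its reward.

Let $U=\beta^2nx_{ki}$. Let $q$ and $p$ be the deviations of the scaled Q-value and reward from equilibrium. To leading order,
$$\dot q=-q+p,\qquad \dot p=-p-a(U-U^*),\qquad U=U^*e^q,$$
where $a$ is $|\Gamma|$ times the degree. This is a damped nonlinear oscillator. Its equilibrium $U^*\approx\beta z/a$ is only linear in $z$.

Now let two such actions of neighbouring agents be joined by a payoff entry of size $w$. This adds a term $wU'/(\beta\sqrt n)$ to $\dot q$, where $U'$ belongs to the partner. The new term competes with the damping when $zw\approx\sqrt n$. The configuration has probability $e^{-\Theta(z^2+w^2)}$, which under this constraint is largest at $z\approx w\approx n^{1/4}$. It therefore first appears when $\ln N$ is of order $\sqrt n$.

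The proof has to show that no likelier configuration prevents convergence. It also has to show that this one can be made to produce permanent oscillation, whatever the rest of the network does.

### 3.2 Stability Analysis

**Theorem 1 (Capacity).** Under Assumption 1 there are constants $c,C>0$, depending only on $d$ and $\Gamma$, and an absolute constant $c_0>0$, such that the following holds from the uniform start. Put
$$\mathcal L=\sqrt n+nT^2\ln^2n .$$

(a) If $T\ge\ln n/\sqrt n$ and $\ln N\le c\mathcal L$, then w.h.p. the Q-Learning dynamics converge exponentially fast to a QRE.

(b) If $T>0$ and $\ln N\ge C\mathcal L$, then w.h.p. some agent $k$ satisfies
$$\limsup_{s,t\to\infty}|x_k(t)-x_k(s)|_1\ge c_0 .$$

Solving these inequalities for $T$ gives the exploration needed by a network of given size.

**Corollary 1.** In the setting of Theorem 1, there are $c',C'>0$ such that the following statements hold w.h.p.

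- If $\ln N\le c\sqrt n$, learning converges when $T\ge\ln n/\sqrt n$.
- If $\ln N\ge2C\sqrt n$, put $T_N=\sqrt{\ln N}/(\sqrt n\ln n)$. Learning converges when $T\ge C'T_N$ and fails to converge when $T\le c'T_N$.

Convergence from all initial strategies needs far more exploration. Let $N_r$ be the number of cliques of $r$ agents, and define
$$T_*=\frac1{\ln n}\sqrt{2(1+\Gamma)\max_{r\ge2:\,N_r\ge1}\Big(1-\frac1r\Big)\ln N_r}\,.$$

**Theorem 2 (Arbitrary initial strategies).** Let Assumption 1 hold, let $\ln N/\ln^2n\to\infty$, and let $T=\theta T_*$ with $\theta>0$ fixed.

(a) If $\theta>1$, then w.h.p. the QRE is unique and attracts every interior trajectory.

(b) If $\theta<1$, then w.h.p. there are at least two QRE.

### 3.3 Discussion

Theorem 1 does not contradict the mean-field calculation at fixed $N$. It shows how far that calculation can be extrapolated. Throughout the range $\ln n/\sqrt n\le T\le n^{-1/4}/\ln n$, the capacity is $e^{\Theta(\sqrt n)}$, so extra exploration changes at most the constant in the exponent. The zero-sum case is exceptional: there learning converges for every $N$, whereas any fixed $\Gamma\in(-1,0)$ gives a finite capacity.

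In Theorem 2 the roles of size and degree are reversed. Every triangle-free network of bounded degree, including the ring, has $T_*\sim\sqrt{(1+\Gamma)\ln N}/\ln n$. Where Theorem 2 and the second part of Corollary 1 both apply, their thresholds differ by a factor of order $\sqrt n$.

## 4 Conclusion

For bounded-degree Gaussian competitive games with many actions, and $T\ge\ln n/\sqrt n$, we have found how many agents Q-Learning can sustain from the uniform start. The limit is set by rare edges, which mean-field theory does not see.

Three questions remain open. Theorem 1(a) does not cover the logarithmic window between the mean-field boundary and $\ln n/\sqrt n$. The constants in Theorem 1 are not sharp. Finally, Theorem 1(b) exhibits oscillation on one edge, and we do not know whether it spreads with amplitude of order one to most of the network.

---

# Appendix

## A Rescaling and Tools

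Throughout, $n$ is large. The constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and $\Gamma$ and may change from line to line.

For $a\in\mathbb R^n$, we write $\langle a\rangle$ for the average entry, $|a|$ for the Euclidean norm and $|a|_p$ for the $\ell^p$ norm. For $v=(v_k)$ we put $\|v\|=\max_k|v_k|$. Scalar functions act entrywise, and averages are taken agent by agent.

Put $\tau=T\sqrt n$, $\beta=1/\tau$, $M=A/\sqrt n$ and $u(y)=e^y/\langle e^y\rangle$. Then $nx=u(y)$, and (1) becomes
$$\dot y=-y+\beta Mu(y).\tag{2}$$
The Jacobian of $u$ is $\operatorname{diag}(u)-uu^\top/n$. Hence $u$ is $n^{0.02}$-Lipschitz on the cube $|y|_\infty\le\ell$, where $\ell=0.01\ln n$.

An *action* now means a pair $(k,i)$. For a set $S$ of actions, let $P_S$ be the coordinate projection and $M_S=(1-P_S)M(1-P_S)$. Correlated entries are deleted together, so $M_S$ is independent of $M-M_S$. Deletion does not increase the norm of any block.

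We use the following standard facts (Vershynin 2018).

- *Concentration.* A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\kappa^2}$.
- *Norms.* An $n\times n$ standard Gaussian matrix $W$ has $\mathbb E\|W\|\le2\sqrt n$. For a bounded set $\mathcal K$ and a standard Gaussian vector $g$, Chevet's inequality gives
$$\mathbb E\sup_{a,b\in\mathcal K}a^\top Wb\le C\sup_{a\in\mathcal K}|a|\cdot\mathbb E\sup_{a\in\mathcal K}g\cdot a.$$
- *Bernstein.* Take an average, with bounded weights, of $n$ independent products of two jointly Gaussian standard variables. It deviates from its mean by $t\le1$ with probability at most $2e^{-cnt^2}$.

## B Convergence Below Capacity

This section proves Theorem 1(a).

### B.1 High Exploration

**Lemma 1.** Let $\tau\ge n^{1/4}/\ln n$ and $L:=\ln N+n^{1/4}\le c_1\tau^2\ln^2n$, with $c_1$ a small constant. Then w.h.p. $y(t)$ converges exponentially to a fixed point $y^*$ whose entries are at most $C\beta\sqrt L$ in absolute value.

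*Proof.* Let $\Phi$ be $u$ composed with the projection onto the cube $|y|_\infty\le\ell$. Let $\dot Y=-Y+\beta M\Phi(Y)$ with $Y(0)=0$.

W.h.p. all blocks of $M$ have norm at most $C(1+\sqrt{L/n})$, so $\beta\|M\|\le n^{-1/5}$. Then $\beta M\Phi$ has Lipschitz constant $o(1)$, and $\|\dot Y\|\le n^{0.3}e^{-t/2}$. So $Y$ converges exponentially. The curve $\Phi(Y(t))$ starts at $\mathbf 1$ and has length at most $\sqrt n$.

The same holds for the solution $\tilde Y$ built from $M_{\{j\}}$, for any action $j$. Given $M_{\{j\}}$, the entry $(M\Phi(\tilde Y(t)))_j$ is a centred Gaussian of variance at most $4d$. A union bound over $j$ and over a $1$-net of the curve shows that w.h.p. it is $O(\sqrt L)$ for all $j$ and $t$. The deleted column contributes at most $\|M\|n^{0.02}\le C\sqrt L$. Hence $\|(M-M_{\{j\}})\Phi(\tilde Y)\|\le C\sqrt L$, and Grönwall's inequality gives $\|Y-\tilde Y\|\le C\beta\sqrt L$.

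Since $\tilde Y_j=0$, we get $|Y_j|\le C\beta\sqrt L\le\ell$. The projection is never active, so $y=Y$. ∎

When $\tau\ge n^{1/4}/\ln n$ we have $\mathcal L\le2\tau^2\ln^2n$, so Lemma 1 proves Theorem 1(a). Otherwise $\mathcal L\le2\sqrt n$. It therefore remains to treat
$$\ln n\le\tau\le n^{1/4}/\ln n,\qquad\ln N\le z^2,\qquad z:=\eta n^{1/4},$$
for a small constant $\eta$. The constants $c,C$ below do not depend on $\eta$. Put
$$\varepsilon=n^{-1/4},\qquad h=\beta z,\qquad m=\lfloor z^2/\ln n\rfloor,\qquad F(t)=he^{-t/2}.$$
Then $h\ge1$, $h^2=o(m)$, $\varepsilon\tau=o(1)$, $\varepsilon\tau h=\eta$ and $\sqrt{m/n}\le\varepsilon$.

A set of actions is *sparse* if it contains at most $m$ actions of each agent. Let $\|v\|_\sharp$ be the maximum of $\|P_Hv\|$ over sparse sets $H$.

### B.2 The Reference Trajectory

Fix a smooth function $\varphi$ with $\varphi(s)=e^s$ on $[-1,1]$, $0\le\varphi'(s)\le e^s$ everywhere, and $\varphi'=0$ outside $[-2,2]$. Then $e^{-2}\le\varphi\le e^2$ and $s(e^s-\varphi(s))\ge0$. From now on let
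$$Z(y)=\langle\varphi(y)\rangle,\qquad\Phi(y)=\frac{\varphi(y)}{Z(y)},\qquad J(y)=D\Phi(y)=\frac{\operatorname{diag}\varphi'(y)}{Z(y)}-\frac{\Phi(y)\varphi'(y)^\top}{nZ(y)} .$$
From this formula, $J$ is bounded and $|(J(y)-J(y'))X|\le C|y-y'||X|_\infty$ in each block. Separating the $m$ largest entries of each block of $X$ gives
$$\|(J(y)-J(y'))X\|\le C\big(1+\|y-y'\|/\sqrt m\big)\|X\|_\sharp .\tag{3}$$

Let $\dot Y=-Y+\beta M\Phi(Y)$ with $Y(0)=0$, and let $X=\dot Y$. Then $\dot X=-X+\beta MJ(Y)X$. W.h.p. all blocks of $M$ have norm at most $3$, and then
$$\|X(t)\|\le C\beta\sqrt n\,e^{-3t/4}.\tag{4}$$
So $Y$ has a limit $Y^*$. Define
$$\sigma_k(t)=|\Gamma|\sum_{l\sim k}\frac{\langle\varphi'(Y_l)\rangle}{Z(Y_l)},\qquad a_k(t)=\frac{\sigma_k(t)}{Z(Y_k)} .$$
By (4), both lie in $[|\Gamma|/2,2d]$, and $|\dot a_k|\le C\beta$.

**Lemma 2.** W.h.p. the following hold for all $t\in[0,\infty]$ and all projections $P$ onto sparse sets. The matrix estimates are in operator norm, block by block.

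(i) $PMP=O(\varepsilon)$, and $\|Mv\|_\sharp\le C\varepsilon\|v\|$ whenever $v$ has sparse support.

(ii) $\|X\|_\sharp+\beta\|MJ(Y)X\|_\sharp\le CF$. In particular $\|Y\|_\sharp\le Ch$.

(iii) If $\|y-Y(t)\|\le n^{1/4}$, then both $PMJ(y)MP$ and $PMJ(y)(1-P)MP$ equal $-\sigma(t)P+O(\varepsilon)$.

*Proof.* Choose two agents, $m$ actions of each, and unit vectors $a,b$ from $\frac14$-nets of the spheres on these two supports. There are at most $e^{5z^2}$ choices. We may therefore use, for all choices at once, polynomially many events that each fail with probability at most $e^{-10z^2}$.

*Part (i).* We have $a^\top M^{kl}b\sim N(0,1/n)$ and $\mathbb E|M^{kl}b|_4\le(3/n)^{1/4}$. Concentration and the nets give
$$|a^\top M^{kl}b|+|M^{kl}b|_4+|a^\top M^{kl}|_4\le C\varepsilon\tag{5}$$
for all unit vectors $a,b$ with at most $m$ nonzero entries. This proves (i).

*Part (ii).* Let $S$ be the union of the two supports, and build $\tilde Y,\tilde X$ from $M_S$. They vanish on $S$ and obey (4). Let $\omega(t)$ be either $\Phi(\tilde Y)$ or $e^{t/2}J(\tilde Y)\tilde X$. Both curves depend only on $M_S$. They satisfy $\|\omega\|\le C\sqrt n$, have length at most $Cn$, and have bounded entries on $S$.

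Given $M_S$, the vector $P_SM^{kl}\omega_l$ is Gaussian in dimension at most $2m$, with bounded covariance. Using a $1$-net of each curve, we obtain for all $t$
$$|P_SM^{kl}\omega_l|\le Cz,\qquad\text{and hence}\qquad\|(M-M_S)\omega\|\le Cz.\tag{6}$$
Grönwall's inequality gives $\|Y-\tilde Y\|\le Ch$.

Let $\Xi=\sup_te^{t/2}\|X\|_\sharp$, which is finite by (4). We have
$$\tfrac d{dt}(X-\tilde X)=(-1+\beta MJ(\tilde Y))(X-\tilde X)+\beta M(J(Y)-J(\tilde Y))X+\beta(M-M_S)J(\tilde Y)\tilde X .$$
By (3) and (6), the last two terms are at most $C(\beta\Xi+h)e^{-t/2}$, and the initial value is $O(h)$. Hence $\|X-\tilde X\|\le C(\beta\Xi+h)e^{-t/2}$.

Since $P_S\tilde X=0$ and $S$ is arbitrary, $\Xi\le C(\beta\Xi+h)$. Thus $\Xi\le Ch$. It follows that $\|J(Y)X-J(\tilde Y)\tilde X\|\le CF$, and (6) completes (ii).

*Part (iii).* Let $a,b$ belong to neighbours $k,k'$ of $l$, and put $\Lambda(y)=\varphi'(y_l)/Z(y_l)$. Given $M_S$, Bernstein's inequality yields
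$$a^\top M^{kl}\operatorname{diag}(\Lambda(\tilde Y))M^{lk'}b=\Gamma\langle\Lambda(\tilde Y)\rangle\,(a\cdot b)\,1_{k=k'}+O(\varepsilon)$$
on a $1$-net of the curve $\tilde Y$.

The map $\Lambda$ is Lipschitz. By (5) and Hölder's inequality, moving its argument by $2n^{1/4}$ changes the left side by at most $Cn^{1/4}\varepsilon^2=C\varepsilon$. It also changes $\langle\Lambda\rangle$ by at most $C\varepsilon$. We may therefore put $y$ on the left and $Y(t)$ on the right.

By (6), $|a^\top M^{kl}\Phi(y_l)|\le Cn^{1/4}$. So the rank-one part of $J$ contributes at most $Cn^{1/4}\sqrt n/n=C\varepsilon$. Summing over $l$ gives the first claim. The second follows from (i). ∎

The rest of Section B is deterministic on this event.

### B.3 Fixed Points of the System

**Lemma 3.** Equation (2) has a fixed point $y^*$ with
$$\|y^*-Y^*\|\le Cz,\qquad\|y^*\|_\sharp\le Ch,\qquad\|e^{y^*}\|_\sharp\le C\tau z .$$

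*Proof.* Let $\Omega=\{y:\|y-Y^*\|<n^{1/4},\ \|y\|_\sharp<\sqrt m\}$. For $\theta\in[0,1]$, consider a solution $y\in\overline\Omega$ of
$$y=\beta M[\Phi(y)+\theta(u(y)-\Phi(y))].$$
The set where $|y_j|>1$ is sparse. Let $P$ be its projection. The vector $g=\theta(e^y-\varphi(y))/\langle e^y\rangle$ is supported there, and
$$\theta(u-\Phi)=g-\langle g\rangle\Phi=g+O(\varepsilon\|g\|).$$
Let $\bar J$ be the average of $J$ on the segment from $Y^*$ to $y$. Then
$$y-Y^*=\beta M\big[\bar J(y-Y^*)+g+O(\varepsilon\|g\|)\big].$$
This gives $y-Y^*=\beta Mg+O(\beta^2\|g\|)$. Substituting this back and using Lemma 2(i) and (iii), we get
$$P(y-Y^*)=-\beta^2\sigma(\infty)g+o(\beta^2\|g\|).$$

Take the inner product with $g_k$ at an agent maximising $|g_k|$. Since $g_k\cdot y_k\ge0$, we obtain $c\beta^2\|g\|\le\|Y^*\|_\sharp$. Thus $\|g\|\le C\tau z$, and so $\|y-Y^*\|\le Cz$ and $\|y\|_\sharp\le Ch$. For small $\eta$ there is therefore no solution on $\partial\Omega$.

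At $\theta=0$ the right-hand side is a contraction with fixed point $Y^*\in\Omega$, so the Brouwer degree is $1$. Hence a solution $y^*$ exists at $\theta=1$. For this solution $1-Z(y^*)/\langle e^{y^*}\rangle=\langle g\rangle=o(1)$, so $\langle e^{y^*}\rangle\le C$. The last bound follows from $e^{y^*}=\varphi(y^*)+\langle e^{y^*}\rangle g$. ∎

### B.4 The Effective Dynamics

Fix a time $t_1$ and a sparse set $H$ such that
$$|y_j^*|\le1\quad\text{and}\quad|y_j(t)|\le1\qquad\text{for all }j\notin H,\ t\le t_1.\tag{7}$$
Write $P=P_H$, $\hat y=(1-P)y$ and $Z'=\langle e^y\rangle\ge1/3$. A star denotes evaluation at $y^*$. Define
$$q=P(y-y^*),\quad U=\beta^2Pe^y,\quad D=U-U^*,\quad p=\beta PM(\Phi(\hat y)-\Phi(\hat y^*)).$$
By Lemma 3, $\|U^*\|\le Ch$.

Let $w=(y-Y)-(y^*-Y^*)$, so that $\|w(0)\|\le Cz$. Define $v$ and $\rho$ by
$$\dot v=-v+D/Z',\quad v(0)=0,\qquad\beta w=Mv+\beta e^{-t}w(0)+\rho .\tag{8}$$
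We will show by continuity that
$$\|\hat y-Y\|\le n^{1/4},\qquad\|U\|\le\beta^2\sqrt n,\qquad\|p\|\le h/\sqrt\eta .\tag{9}$$

To obtain estimates independent of $N$, fix any agent $k_0$ and put
$$\pi_k=(2d)^{-\operatorname{dist}(k_0,k)},\qquad\|v\|_\pi^2=\sum_k\pi_k|v_k|^2.$$
Then $|v_{k_0}|\le\|v\|_\pi\le\sqrt2\|v\|$. Neighbouring weights differ by a factor of at most $2d$. So an estimate of each block by the blocks within distance two holds in both $\|\cdot\|$ and $\|\cdot\|_\pi$.

**Lemma 4.** While (7) and (9) hold,
$$\dot q=-q+p+e_1,\qquad\dot p=-p-aD+e_2,\qquad\dot\rho=-\rho+e_3 .$$
In either norm, with $E=\|p\|+\|\rho\|+F$,
$$\begin{aligned}\|v\|+\beta\|w\|&\le CE,&\|e_1\|&\le C\varepsilon(\tau\|D\|+E),\\ \|e_2\|&\le C(\varepsilon\|D\|+\beta\|p\|+\|\rho\|+F),&\|e_3\|&\le C(\varepsilon\|D\|+\beta E).\end{aligned}$$

*Proof.* Let $g=P(e^y-\mathbf 1)$. By (7),
$$Z'=Z(\hat y)+\langle g\rangle,\qquad u(y)=\Phi(\hat y)+f,\qquad f=(g-\langle g\rangle\Phi(\hat y))/Z' .$$
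Hence
$$\dot w=-w+\beta M(\Delta+f-f^*),\qquad\Delta=\Phi(\hat y)-\Phi(\hat y^*)-\Phi(Y)+\Phi(Y^*).$$
Put $E'=\beta\|w\|+F$.

*Step 1: the term $\Delta$.* If $\|y'-Y\|\le n^{1/4}$, then (3) and Lemma 2(ii) give
$$\|J(y')\hat X-J(Y)X\|\le C\eta^{-1}\sqrt{\ln n}\,F\le\tau F.\tag{10}$$
The curve $\hat y-\hat w=\hat y^*+\hat Y-\hat Y^*$ stays within $Cz$ of $Y$, has velocity $\hat X$, and tends to $\hat y^*$. Integrating (10) along it from $t$ to $\infty$ gives
$$\Delta=\bar J\hat w+O(\tau F).\tag{11}$$
Here $\bar J$ is the average of $J$ on the segment from $\hat y-\hat w$ to $\hat y$. Lemma 2(iii) applies along this segment.

*Step 2: the term $f-f^*$.* Write $\delta$ for the difference from the starred value. Then
$$\delta f=\frac{\delta g}{Z'}+g^*\,\delta\frac1{Z'}-\langle\delta g\rangle\frac{\Phi(\hat y)}{Z'}-\langle g^*\rangle\,\delta\frac{\Phi(\hat y)}{Z'} .$$
In each block, (4) gives
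$$\sqrt n|\delta Z'|+|\delta\Phi(\hat y)|\le C\big(|w|+\beta\sqrt ne^{-t/2}+\varepsilon|\delta g|\big).$$
Also $|g^*|\le C\tau z$ and $|\langle g^*\rangle|\le\varepsilon|g^*|/\sqrt n$.

So the second term of $\delta f$ is supported on $H$ and has norm at most $C(\tau E'+\varepsilon\|\delta g\|)$. The fourth is at most $\varepsilon$ times this bound. The third is at most $C\varepsilon\|\delta g\|$. Since $D=\beta^2\delta g$, Lemma 2(i) yields
$$\beta^2\delta f=D/Z'+O(\varepsilon\|D\|+\beta E'),\qquad\beta^2\|PM\delta f\|\le C\varepsilon(\|D\|+\beta E').\tag{12}$$

*Step 3: the variable $v$.* Integrating Lemma 2(ii) gives $\beta PM(\Phi(Y)-\Phi(Y^*))=O(F)$. By (11), (8) and Lemma 2(iii),
$$p=PM\bar J(1-P)\beta w+O(F)=-\sigma v+O(\varepsilon\|v\|+\|\rho\|+F).\tag{13}$$
Since $\sigma\ge|\Gamma|/2$, we get $\|v\|\le CE$. Then $E'\le CE$ by (8).

*Step 4: the equations.* We have $e_1=\beta PM\delta f$ and $e_3=M(\beta^2\Delta+\beta^2\delta f-D/Z')$. Their bounds follow from (11) and (12).

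Next, $\dot p=\beta PMJ(\hat y)(1-P)(X+\dot w)$. The contribution of $X$ is $O(F)$, by (10) and Lemma 2(ii). Differentiating (8) and using Lemma 2(iii), we get
$$\dot p=\sigma v-\sigma D/Z'+O(\varepsilon\|v\|+\varepsilon\|D\|+\|\dot\rho\|+F).$$
By (9), $Z'=Z(Y)+O(\varepsilon)$. Together with (13) and the bound on $e_3$, this gives the bound on $e_2$. ∎

### B.5 Stability of the Effective Dynamics

The natural energy of the oscillators dissipates $Dq$. This cannot absorb the term $\varepsilon\tau D^2$ coming from $e_1$, because $D$ may reach order $h^2$ in short pulses. We add a cubic correction that dissipates $D^2$ itself.

**Lemma 5.** Let $\eta$ be small and assume (7). Then $\|w(t)\|\le Cze^{-ct}$ on $[0,t_1]$. Moreover, each agent has at most $Ch^2$ actions $j$ with $\max_{t\le t_1}|y_j(t)|>1/2$.

*Proof.* The bounds (9) are strict at $t=0$, where (13) gives $\|p\|\le Ch$. We work on the maximal interval on which they hold.

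Let $\lambda=C_1\varepsilon\tau$ and $\delta=C_1\sqrt\eta$. We will take $C_1$ large and then $\eta$ small, so that $\delta$ is as small as we wish. Since $\lambda h=C_1\eta$, every coordinate satisfies
$$\lambda\le\delta,\qquad\lambda|p|\le\delta,\qquad\lambda U^*\le\delta .$$

*One action.* For $j\in H$, dropping the index, define
$$B=U^*(e^q-1-q),\qquad V_j=aB+\frac{p^2}2+\lambda\Big(Dp+\frac{p^3}{3a}\Big).$$
From $D=U^*(e^q-1)$ we get the elementary bounds
$$0\le B\le Dq,\qquad U|q|\le|D|+Dq,\qquad|D|\le C(B+\sqrt{U^*B}).\tag{14}$$
The last of these shows that the correction is at most $C\delta(B+p^2)$ in absolute value. So $V_j$ is comparable to $B+p^2$.

Using $\dot B=D\dot q$ and $\dot D=U\dot q$, we compute
$$\tfrac d{dt}\big(aB+\tfrac{p^2}2\big)=-aDq-p^2+\dot aB+aDe_1+pe_2,$$
$$\tfrac d{dt}\big(Dp+\tfrac{p^3}{3a}\big)=-aD^2+U^*p^2-Upq-Dp+Upe_1+\big(D+\tfrac{p^2}a\big)e_2+O(|p|^3).$$
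In the second line two terms $\pm Dp^2$ have cancelled, which is the purpose of the cubic term. By (14) and $U=U^*+D$, the second line multiplied by $\lambda$ is at most
$$-\lambda aD^2+C\delta(p^2+Dq)+2\lambda|Dp|+\delta(|p|+|D|)|e_1|+(\lambda|D|+C\delta|p|)|e_2| .$$
For small $\delta$, Young's inequality gives
$$\dot V_j\le-\tfrac12\big(aDq+p^2+\lambda aD^2\big)+C\big(|De_1|+e_1^2+e_2^2\big),\tag{15}$$
with $C$ independent of $C_1$.

*The network.* Let $H_k$ be the set of actions of agent $k$ in $H$, and put
$$V=\sum_k\pi_k\sum_{j\in H_k}V_j+C_2\|\rho\|_\pi^2.$$
By Lemma 4, the weighted sum of the error terms in (15) is at most
$$C\varepsilon\tau\|D\|_\pi^2+o(1)\|p\|_\pi^2+C\|\rho\|_\pi^2+CF^2 .$$
Also $\frac d{dt}\|\rho\|_\pi^2\le-\|\rho\|_\pi^2+\|e_3\|_\pi^2$, and $\|e_3\|_\pi^2\le o(\lambda)\|D\|_\pi^2+o(1)E^2$. For large $C_1$ and $C_2$ we obtain
$$\dot V\le-c\big(V+\lambda\|D\|_\pi^2\big)+Ch^2e^{-t}.$$
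At $t=0$ we have $\rho=0$, $\|p\|\le Ch$ and $\sum_{j\in H_k}B\le\beta^2m+\|U^*\|\|y^*\|_\sharp\le Ch^2$. Hence
$$V(t)\le Ch^2e^{-ct},\qquad\int\big(V+\lambda\|D\|_\pi^2\big)\,dt\le Ch^2.\tag{16}$$

The agent $k_0$ was arbitrary. So $\|p\|+\|\rho\|\le Che^{-ct}$, and Lemma 4 gives $\|w\|\le Cze^{-ct}$. It follows that $\|\hat y-Y\|\le Cz$. By (14), $\|U\|\le Ch^2=C\eta^2\beta^2\sqrt n$. For small $\eta$ all three bounds in (9) are strictly improved. They therefore hold on all of $[0,t_1]$.

*Counting large entries.* By (8),
$$y=Y+(1-e^{-t})(y^*-Y^*)+\tau Mv+\tau\rho .$$
The entries of $\tau Mv$ are at most $C\tau\varepsilon h=C\eta\le1/4$. For each of the other three terms, the vector of entrywise suprema over time has $\sharp$-norm at most $Ch$:

- For $Y$, use $\sup_t|Y_j|\le\int|X_j|$ and Lemma 2(ii).
- For the second term, use Lemmas 2(ii) and 3.
- For $\tau\rho$, use $\sup_t\rho_j^2\le\int e_{3,j}^2$. Since $\varepsilon^2\tau^2\le\lambda$, Lemma 4 and (16) give $\tau^2\int\|e_3\|_\pi^2\le Ch^2$.

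As $h^2=o(m)$, at most $Ch^2$ entries per agent can exceed $1/2$. ∎

**Proof of Theorem 1(a).** Let $H(t)$ be the set of actions $j$ such that $|y_j^*|>1$, or $|y_j(s)|>1$ for some $s\le t$. By Lemma 3, $H(0)$ contains $o(m)$ actions of each agent. Let $t_1$ be the supremum of the times at which $H(t)$ is sparse.

Suppose $t_1<\infty$. The defining inequalities are strict, so $H(t_1)$ is sparse. It satisfies (7). By Lemma 5, only $o(m)$ entries per agent have exceeded $1/2$ in absolute value by time $t_1$. By continuity $H(t)$ remains sparse slightly beyond $t_1$, a contradiction.

Thus $t_1=\infty$. Lemma 5 and (4) show that $y-y^*=w+Y-Y^*$ tends to zero exponentially. ∎

## C Oscillation Above Capacity

This section proves Theorem 1(b). Let $K$ be a large constant. We redefine $z$ and $h$, and introduce $b$:
$$z=K(n^{1/4}+\tau\ln n),\qquad h=\beta z\ge K\ln n,\qquad b=(1+T\ln n)\ln n .$$
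Then $b/z\le n^{-1/4}\ln n$, and each of $\sqrt{\ln n}$, $z/\sqrt n$ and $T\ln n$ is $o(b)$.

### C.1 The Rare Edge

Identify $I=\{1,2,3\}$ with $\mathbb Z_3$, and let $G_{ij}=-1_{i=j}+0.001\cdot1_{i=j+1}$. Take an edge and call its endpoints $1$ and $2$. For $\{k,l\}=\{1,2\}$ put
$$\Sigma^{kl}_{ij}=\frac z{\sqrt n}1_{i=k}+(z+bG_{ij})1_{i,j\in I},$$
and let all other blocks of $\Sigma$ vanish. Thus agent $k$ receives a small bonus for action $k$, and both agents are well paid for playing in $I$.

Let $A_0=A-\Sigma$, $M_0=A_0/\sqrt n$ and $R=\lfloor c_2\sqrt n\rfloor$. Call the edge a *seed* if the following conditions hold.

- **(S1)** On all edges within distance $R+1$ of it, $\|M_0^{kl}\|\le3$ and $|M_0^{kl}\mathbf 1|_4\le3n^{1/4}$. Moreover, all entries of $A_0^{kl}$ and of $M_0^{kl}M_0^{lk'}\mathbf 1$ are at most $n^{1/4}$ in absolute value.
- **(S2)** On all edges at agents $1$ and $2$, the entries of $A_0$ are at most $3\sqrt{\ln n}$ in absolute value. For $k$ within distance one of these agents, $|M_0^{kl}\mathbf 1|_\infty\le\ln n$.

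**Lemma 6.** For small $c_2$ and any fixed $K\ge1$, there is $C_K$ such that w.h.p. a seed exists when $\ln N\ge C_K\mathcal L$.

*Proof.* First take $\Sigma=0$. Each condition in (S1) fails with probability at most $Cn^2e^{-c\sqrt n}$. For entry $i$ of $M^{kl}M^{lk'}\mathbf 1$, this follows by removing coordinate $i$ from $\mathbf 1$. That changes the entry by at most $9$, and leaves a vector independent of row $i$ of $M^{kl}$. There are $e^{O(R)}$ conditions, and (S2) holds w.h.p. So for small $c_2$ all conditions hold with probability at least $1/2$.

The likelihood ratio of the Gaussian shift by $\Sigma$ has second moment at most $\exp(\|\Sigma\|_F^2/(1-|\Gamma|))\le e^{Cz^2}$. By Cauchy–Schwarz, an edge is a seed with probability at least $e^{-Cz^2}/4$.

We can choose $Ne^{-C\sqrt n}$ edges whose conditions involve disjoint sets of edges, and so are independent. Since $\sqrt n\le z^2\le2K^2\mathcal L$, the claim follows. ∎

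Fix a seed. The rest of the argument is deterministic and uses nothing about the payoffs beyond (S1) and (S2). The constants $c,C$ do not depend on $K$.

For $k=1,2$ let
$$\mu_k=\sum_{i\in I}x_{ki},\qquad W_k(t)=\frac zT\int_0^t\mu_k,\qquad W=W_1+W_2 .$$
Let $t_0=2\ln n/h\le2/K$, so that $\beta t_0\le2n^{-1/4}\ln n/K$. Let $t_1$ be the first time at which
$$t=t_0,\quad\text{or}\quad W=3\ln n,\quad\text{or}\quad\int_0^tW=K/h,\quad\text{or}\quad\max_k\mu_k=n^{-1/5}.\tag{17}$$
Split $y=y^0+y^\Sigma$, where $y^0=T^{-1}\int_0^te^{s-t}A_0x\,ds$ and $y^\Sigma\ge0$ is the same integral with $\Sigma$ in place of $A_0$.

### C.2 Screening from Distant Agents

Distant agents may behave arbitrarily. The next lemma shows that their influence arrives too late.

**Lemma 7.** For large $K$, we have $|y_1^0|_\infty,|y_2^0|_\infty\le0.01$ on $[0,t_1]$.

*Proof.* Let $f=u(y)-u(y^0)$. It vanishes except at $k=1,2$. There $|f_k|_1\le2n\mu_k$, because $y^\Sigma$ only raises the weights of actions in $I$. Write $y^0=y^{(1)}+y^{(2)}+y^{(3)}$, where
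$$y^{(1)}=\beta(1-e^{-t})M_0\mathbf 1,\quad y^{(2)}=\beta\!\int_0^t\!e^{s-t}M_0f\,ds,\quad y^{(3)}=\beta\!\int_0^t\!e^{s-t}M_0(u(y^0)-\mathbf 1)\,ds .$$
For $t\le t_1$ and agents $l$ within distance $R$ of the seed,
$$|y_l^{(1)}|_4\le\frac{C\ln n}K,\qquad|y_l^{(2)}|\le\frac{C\sqrt n\,W}z,\qquad|y_l^{(2)}|_\infty\le\frac{C\sqrt{\ln n}\,W}z=o(1).$$
In particular, both terms have Euclidean norm $O(n^{1/4}\ln n)$. The term $y^{(2)}$ is nonzero only at neighbours of $1$ or $2$, and there $|y^{(1)}_l|_\infty=o(1)$ by (S2).

*Claim.* Let $k$ be within distance $R-3$ of the seed, and let $t\le t_1$. Suppose that $|y_l^0|_\infty\le\ell$ on $[0,t]$ for all $l$ within distance $3$ of $k$. Then $|y_k^{(3)}|_\infty\le C/K+o(1)$ on $[0,t]$, and hence $|y_k^0|_\infty\le\ell/2$.

To prove it, note that the Lipschitz bound on $u$ gives
$$|y_l^{(3)}|\le n^{-0.22}\sup_{s\le t}\max_{l'\sim l}|y^0_{l'}(s)|$$
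for $l$ within distance $2$ of $k$. Within distance $3$ we have $|y_l^0|\le n^{0.51}$. So $|y_l^0|\le n^{0.3}$ within distance $2$, and $|y_l^{(3)}|\le n^{0.08}$ within distance $1$.

For $y$ in the cube, the second derivative of $s\mapsto u(sy)$ on $[0,1]$ has norm at most $Cn^{0.06}|y|_4^2$. Also, $u$ is $2$-Lipschitz on a cube of radius $o(1)$. Therefore, for $l\sim k$ and in Euclidean norm,
$$u(y_l^0)-\mathbf 1=y_l^{(1)}-\langle y_l^{(1)}\rangle\mathbf 1+O\big(n^{0.1}+\sqrt n\,W/z\big).$$
By (S1), $M_0^{kl}$ maps the explicit terms to a vector with entries $O(\ln n)$. Hence
$$|y_k^{(3)}|_\infty\le C\beta t_0n^{0.1}+\frac{C\beta\sqrt n}z\cdot\frac Kh=o(1)+\frac{CK\sqrt n}{z^2}\le o(1)+\frac CK .$$
This proves the claim.

Within distance $R$ we always have $|\dot y_l^0|_\infty\le2dn^{1/4}/T$. So passing from $\ell/2$ to $\ell$ takes time at least $\Delta t=\ell T/(4dn^{1/4})$. By the claim and induction on $j$, all agents within distance $R-3j$ satisfy $|y_l^0|_\infty\le\ell/2$ up to time $\min(j\Delta t,t_1)$.

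We have $t_0/\Delta t\le800d\sqrt n/K$, which is less than $R/6$ for large $K$. So the claim applies to agents $1$ and $2$ up to time $t_1$. For these agents the entries of $y^{(1)}$ and $y^{(2)}$ are $o(1)$, which proves the lemma. ∎

### C.3 Concentration on Three Actions

**Lemma 8.** There is a time $t_2$ such that $\mu_1,\mu_2\ge1-1/n$ for all $t\ge t_2$. At time $t_2$, for $k=1,2$ and $i\in I\setminus\{k\}$, we have $y_{kk}-y_{ki}=\frac12\ln n+O(1)$.

*Proof.* Let $\zeta=h(1-e^{-t})$ and $\{k,l\}=\{1,2\}$. On $[0,t_1]$, for $i\in I$,
$$y^\Sigma_{ki}=\zeta1_{i=k}+W_l+O\Big(\int_0^tW+\frac bzW\Big)=\zeta1_{i=k}+W_l+o(1).$$
Write $e^{\pm s}$ for a factor between $e^{-s}$ and $e^s$. By Lemma 7,
$$\mu_k=e^{\pm0.03}\,\frac{(e^\zeta+2)e^{W_l}}n,\qquad\dot W_k=e^{\pm0.03}\kappa e^{W_l},\qquad\kappa:=\frac{h(e^\zeta+2)}{\sqrt n}.\tag{18}$$
The derivatives of $e^{W_1}$ and $e^{W_2}$ have ratio $e^{\pm0.06}$, so $|W_1-W_2|\le0.06$. Hence $\mu_1/\mu_2\in[\frac12,2]$ and $\dot W\asymp\kappa e^{W/2}$, where $\asymp$ hides absolute constants. Since $\dot\zeta\in[h/2,h]$, integration gives
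$$1-e^{-W/2}\asymp\int_0^t\kappa\asymp\frac{e^\zeta-1}{\sqrt n}.\tag{19}$$

We now exclude the first three alternatives in (17).

- By (19), $e^\zeta\le C\sqrt n$, whereas $\zeta(t_0)\ge\ln n$.
- By (18), $W_l\le\ln n$.
- By (19), $\kappa\ge ch(1-e^{-W/2})$, so $\dot W\ge ch(e^{W/2}-1)$. Therefore
$$\int_0^{t_1}W\,dt\le\frac Ch\int_0^\infty\frac{s\,ds}{e^{s/2}-1}<\frac Kh .$$

So $\mu_1,\mu_2\ge n^{-1/5}/2$ at time $t_1$. Then (18) gives $e^{W_l}\ge cn^{0.3}$, and (19) gives $\zeta(t_1)=\frac12\ln n+O(1)$. The differences $y_{kk}-y_{ki}$ thus have the stated values at $t_1$.

After $t_1$ we use only (S2). Let $\Lambda_k=\ln(\mu_k/(1-\mu_k))$. Its derivative is the $x_k$-weighted mean of $\dot y_k$ on $I$ minus its weighted mean off $I$. The corresponding difference of means of $y_k$ is at most $\Lambda_k+\ln n$, since entropies lie in $[0,\ln n]$. So (1) gives
$$\dot\Lambda_k\ge-\Lambda_k-\ln n+(z\mu_l-2b)/T .$$
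If $\Lambda_k\le\ln n$ and $\mu_l\ge n^{-1/5}/2$, the right side is at least $zn^{-1/5}/(4T)$. Thus $\min_k\Lambda_k$ reaches $\ln n$ at a time $t_2$ with
$$t_2-t_1\le8Tn^{1/5}\ln n/z=o(T/b),$$
and it never falls below $\ln n$ again. Differences of $y_k$ within $I$ change at rate $O(b/T)$, so they change by $o(1)$ on $[t_1,t_2]$. ∎

### C.4 Persistent Cycling

**Proof of Theorem 1(b).** Restart the clock at $t_2$ and put $s=1-e^{-t}$. Let $\xi_k$ be $x_k$ conditioned on $I$, and let
$$\bar\xi_k=s^{-1}\int_0^te^{t'-t}\xi_k(t')\,dt',\qquad\text{so that}\qquad s\,\dot{\bar\xi}_k=\xi_k-\bar\xi_k .$$
Let $\mathbf e_i$ be the standard basis of $\mathbb R^I$. By Lemma 8 and (S2), up to a multiple of $\mathbf 1$ and uniformly in $t$,
$$y_k|_I=e^{-t}\big(\tfrac12\ln n\;\mathbf e_k+O(1)\big)+\frac{bs}T\big(G\bar\xi_l+o(1)\big).\tag{20}$$

*The overlap $\omega=\bar\xi_1\cdot\bar\xi_2$ stays at most $1/6$.* First suppose $bs/T\le100\ln n$, so that $s=o(1)$. As long as each action $k$ leads agent $k$'s other actions in $I$ by $\frac14\ln n$, we have $\bar\xi_l=\mathbf e_l+o(1)$. Now $G_{kl}\ge0$, and no entry of $G$ exceeds $0.001$. So (20) shows that the lead is at least $(0.4-o(1))\ln n$. The lead therefore persists, and $\omega=o(1)$ throughout this phase.

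Once $bs/T\ge100\ln n$, the right side of (20) is $(bs/T)(-\bar\xi_l+\mathrm{err})$ with $|\mathrm{err}|_\infty\le0.007$. Hence $\xi_k\cdot\bar\xi_l\le\alpha_l+0.015$, where $\alpha_l=\min_i\bar\xi_{li}\le\omega$. Expanding $(\bar\xi_1-\alpha_1\mathbf 1)\cdot(\bar\xi_2-\alpha_2\mathbf 1)\ge0$ gives $\alpha_1+\alpha_2\le\omega+3\omega^2$. Thus
$$s\,\dot\omega\le3\omega^2-\omega+0.03,$$
which is negative at $\omega=1/6$.

*No Nash equilibrium has overlap at most $1/6$.* Consider the two-player game in which both players have payoff matrix $G$. This matrix is invertible and has constant row sums. So if one equilibrium strategy has full support, the other is uniform and the overlap is $1/3$.

Otherwise each support has the form $\{j\}$ or $\{j-1,j\}$. Call $j$ its last action. The best replies to such a strategy lie in $\{j,j+1\}$. The other player cannot play the pure action $j$, because the only best reply to it is $j+1$. So the other player's last action is $j+1$. Applying this to both players gives $j=j+2$ in $\mathbb Z_3$, which is false.

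By compactness, the sum of the two players' regrets in $G$ is at least an absolute constant $\gamma>0$ on $\{\omega\le1/6\}$.

*Conclusion.* By (20), for large $t$ each $\xi_k$ is an $o(1)$-best reply to $\bar\xi_l$. Suppose that $\limsup_{t,t'\to\infty}|x_k(t)-x_k(t')|_1<\gamma/3$ for both agents. Then eventually $|\xi_k-\bar\xi_k|_1\le\gamma/3+o(1)$. The total regret at $(\bar\xi_1,\bar\xi_2)$ is then at most $2\gamma/3+o(1)$, a contradiction. Together with Lemma 6, this proves Theorem 1(b) with $c_0=\gamma/3$. ∎

## D Arbitrary Initial Strategies

**Proof of Theorem 2.** Let $L=\ln N$. Since $N_2\ge N/2$ and $N_r\le2^dN$, we have $T\asymp\sqrt L/\ln n\to\infty$. By Lemma 1, w.h.p. there is a QRE $x^*$ with all $x^*_{ki}\le2/n$.

**(a)** Let $\xi=x-x^*$. From (1),
$$\frac d{dt}\sum_k\mathrm{KL}(x_k^*\|x_k)=\frac{\xi\cdot A\xi}T-\sum_k\xi_k\cdot\ln\frac{x_k}{x_k^*}\le\frac{\xi\cdot A\xi}T-\sum_k\Psi(\xi_k),$$
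where $\Psi(a)=\sum_i|a_i|\ln(1+n|a_i|/2)$. Let
$$\mathcal K=\{a/\sqrt{\Psi(a)}:a\ne0,\ |a|_1\le2,\ |a|_\infty\le1\},\qquad s_{kl}=\sup_{a,a'\in\mathcal K}a^\top\big(A^{kl}+(A^{lk})^\top\big)a',$$
with $s_{kl}=0$ off the edges. Then $\xi\cdot A\xi\le\frac12\lambda_{\max}(s)\sum_k\Psi(\xi_k)$. If $\lambda_{\max}(s)<2T$, the divergence is a strict Lyapunov function with compact sublevel sets, and (a) follows.

*Edge weights.* By concavity of the logarithm, $\Psi(a)\ge|a|^2\ln(n/2)$. So $\mathcal K$ has radius at most $(\ln(n/2))^{-1/2}$.

For $0<t\le1$, split the coordinates of a vector $g$ according to whether $t|g_i|\le\ln(1+n|a_i|/2)$. This gives
$$g\cdot a\le\Psi(a)/t+2t\langle|g|e^{|g|}\rangle ,$$
with absolute values taken entrywise. Take $t=\min(1,\sqrt{\Psi(a)})$ and use $\Psi\le2\ln n$. For standard Gaussian $g$ we get $\mathbb E\sup_{a\in\mathcal K}g\cdot a\le C\sqrt{\ln n}$. Chevet's inequality and concentration now give
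$$s_{kl}\le C+\frac{\sqrt{2(1+\Gamma)}}{\ln(n/2)}\,\gamma_{kl},$$
where the $\gamma_{kl}\ge0$ are independent over edges and $\mathbb P(\gamma_{kl}>t)\le e^{-t^2/2}$.

*The largest eigenvalue.* Fix a small $\delta>0$. Edges with $\gamma_e\le\delta\sqrt L$ contribute at most $d\delta\sqrt L$ to $\lambda_{\max}(\gamma)$. There are $O_\delta(N)$ connected subgraphs with $j=\lceil4/\delta^2\rceil$ edges. Each consists entirely of larger edges with probability at most $N^{-2}$. So w.h.p. the larger edges form components with fewer than $j$ edges.

There are $O_\delta(N_r)$ connected subgraphs with fewer than $j$ edges and clique number $r$. By a union bound, w.h.p. each has $\sum_e\gamma_e^2\le2\ln N_r+\delta L$.

The Motzkin–Straus theorem states that $\sum_{\{k,l\}}v_k^2v_l^2\le\frac12(1-1/r)$ for every unit vector $v$, where the sum is over the edges of a graph of clique number $r$. By Cauchy–Schwarz, each component therefore has $\lambda_{\max}^2\le2(1-1/r)\sum_e\gamma_e^2$. Hence
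$$\lambda_{\max}(\gamma)\le2\sqrt{\max_r(1-1/r)\ln N_r}+C\sqrt{\delta L}.$$
It follows that $\lambda_{\max}(s)\le(2+C\sqrt\delta+o(1))T_*$. This is less than $2T$ for small $\delta$.

**(b)** Let $r$ attain the maximum in $T_*$, so that $\ln N_r\ge L/3$. Choose $\theta'\in(\theta,1)$ and put $\alpha=\theta'T_*\ln n/(r-1)$. On a given $r$-clique, the probability that $A^{kl}_{11}\ge\alpha$ for all ordered pairs of members is
$$\exp\Big(-(1+o(1))\binom r2\frac{\alpha^2}{1+\Gamma}\Big)=N_r^{-\theta'^2+o(1)} .$$
Independently, w.h.p. all other payoffs of its members are at most $3\sqrt{\ln n}$ in absolute value. There are $cN_r$ cliques whose incident edges are disjoint. So w.h.p. both events occur on some clique.

Choose $\delta>0$ with $(1-\delta)\theta'>\theta$. Consider the compact convex set of joint strategies with $x_{k1}\ge1-\delta$ for all members $k$ of this clique. On this set, action $1$ of each member earns at least
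$$(1-\delta)\theta'T_*\ln n-C\sqrt{\ln n}\ge(1+\delta')T\ln n$$
more than any other action, for some fixed $\delta'>0$. So the map sending $x$ to the strategies proportional to $\exp((Ax)_k/T)$ preserves the set. By Brouwer's theorem the set contains a QRE, and this QRE differs from $x^*$. ∎
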